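\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator*{\av}{av}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\Deg}{Deg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Lin--Lu--Yau Ricci Reweighting in the SBM:\\ Infinite-Horizon Tracking at the Optimal Density and Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ricci reweighting repeatedly replaces the weight of each edge by its Lin--Lu--Yau curvature, with the graph metric held fixed. In the balanced two-block stochastic block model with mean edge probability $\bar p$, Kotharkar showed that a fixed number $T$ of iterates follow a deterministic two-weight recursion when $n\bar p^{\,2T+1}\gg\log n$. We prove that \emph{all} iterates follow this recursion as soon as $n\bar p^{\,2}\ge C\log n$, with error $O(\sqrt{\log n/n})$ uniformly over edges and over time. The density condition and the error are both optimal up to constant factors. We also prove that the random iterates converge, and that the limit changes character when the within-block edge probability is twice the cross-block one. Above this ratio the cross-block weights vanish, and the two communities are the connected components of the limit. Below it every edge keeps positive weight. The proof combines an exact curvature formula, a mean-square contraction estimate, and a leave-one-out argument valid for all times.
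\end{abstract}

\section{Introduction}\label{sec:intro}

The curvature of Ollivier \cite{Oll} and its Lin--Lu--Yau (LLY) variant \cite{LLY} measure how cheaply the random walk at one end of an edge can be transported to the walk at the other end. Edges inside a community tend to be more curved than edges between communities, and several clustering heuristics rest on this observation \cite{Ni,Sia}. Kotharkar \cite{Kot} gave a probabilistic analysis of one such scheme in the stochastic block model (SBM). Starting from the adjacency matrix $W^{(0)}=A$, it sets $W^{(t+1)}_{xy}=\kappa_{W^{(t)}}(x,y)$ on every edge.

The tracking theorem \cite[Theorem~5.13]{Kot} compares $W^{(t)}$ with a benchmark $W^{\star,(t)}$ that takes one deterministic value inside the blocks and another across them. For fixed $T$ it gives, with high probability,
\begin{equation}\label{eq:old}
\max_{t\le T}\|W^{(t)}-W^{\star,(t)}\|_{\max}\le \frac{C_T}{\bar p^{\,T-1/2}}\sqrt{\frac{\log n}{n}}
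\qquad\text{if }\ n\bar p^{\,2T+1}\gg\log n .
\end{equation}
Each further step thus requires a denser graph. For $\bar p=n^{-a}$, one step needs $a<1/3$, two steps need $a<1/5$, and so on. We show that there is no such loss: with high probability,
\begin{equation}\label{eq:new}
\sup_{t\ge0}\|W^{(t)}-W^{\star,(t)}\|_{\max}\le C\sqrt{\frac{\log n}{n}}
\qquad\text{if }\ n\bar p^{\,2}\ge C_0\log n .
\end{equation}

\paragraph{Model.}
The vertex set $[2n]$ is split into blocks $B_1,B_2$ of size $n$. Pairs are joined independently, with probability $p_0$ inside a block and $p_1<p_0$ across blocks. Both may depend on $n$. We put $\bar p=(p_0+p_1)/2$ and $q=p_1/p_0$.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{An exact curvature formula and sharp concentration.}
We compute $\kappa_W$ exactly, simultaneously for all edges and all weights in a large class (Proposition~\ref{prop:formula}). At the first step this improves the error $\sqrt{\log n/(n\bar p)}$ of \cite[Theorem~3.11]{Kot} to $\sqrt{\log n/n}$.

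\item \textbf{Tracking for all time, at the optimal density and rate.}
Our main result, Theorem~\ref{thm:main}, proves \eqref{eq:new}. Proposition~\ref{prop:sharp} shows that an error of this order occurs already at $t=1$. It also shows that for $1\le n\bar p^{\,2}\le c\log n$ the first step produces a negative weight, so that the iteration cannot be continued.

\item \textbf{Convergence and a transition at $p_0=2p_1$.}
The random iterates converge to a fixed point. Outside a narrow window around $p_0=2p_1$, the limit vanishes on the cross-block edges exactly when $p_0>2p_1$ (Theorem~\ref{thm:limit}). The spectral gain from reweighting persists at all times (Corollary~\ref{cor:spectral}).
\end{itemize}

\paragraph{Standing window.}
We keep the contrast hypothesis of \cite{Kot} unchanged (Assumption~\ref{ass:BC}). The single condition $n\bar p^{\,2}\ge C_0\log n$ (Assumption~\ref{ass:dens}) replaces all of its density hypotheses.

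\paragraph{Organization.}
Notation is fixed in Section~\ref{sec:prelim}. The curvature formula and the two lower bounds are in Section~\ref{sec:curv}. In Section~\ref{sec:one} we pass to logarithms of weights and show that one step contracts, in mean square, every direction transverse to the two-level weights. In Section~\ref{sec:iter} we turn this into a bound on every edge by comparing the iteration with the one run on the graph with a vertex deleted.

\paragraph{Scope.}
We treat two equal blocks with $q$ bounded away from $0$ and $1$, and we do not determine the best constant $C_0$. Optimality of the density refers to this scheme. Other methods recover the communities exactly at $\bar p\asymp\log n/n$ \cite{ABH}.

\paragraph{Related work.}
The scheme, the benchmark recursion and its fixed point, and the comparison of curvature with an overlap of transition probabilities are all from \cite{Kot}. Curvature of Erd\H{o}s--R\'enyi graphs was studied through matchings in \cite{LLY,BM}. Lin, You and Zhao \cite{LYZ} used a Hall-type condition to show that all edges of a random bipartite graph have curvature $2/\max\{D_x,D_y\}$ once co-degrees exceed $\log n$ in order. For $G(n,p)$ they obtain positivity on all edges when $np^3\gg\log n$. Proposition~\ref{prop:formula} is a weighted, non-bipartite counterpart of their formula. Closed formulas for structured graphs can be found in \cite{MP}. A single reweighting by triangle counts was analyzed in a planted partition model in \cite{TPM}. Flows that evolve the metric, such as that of \cite{Ni}, are different dynamical systems.

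Two of our tools are borrowed. Leave-one-out sequences are a standard route from $\ell^2$ bounds to entrywise bounds \cite{ZB,AFWZ,DC}. The use of spectral gaps of vertex neighborhoods goes back to Garland \cite{Gar}, and Kahle \cite{Kah} applied it to random graphs at the density considered here. The additional difficulties in our setting are that the map is not smooth, that one direction need not contract, and that cross-block weights may become exponentially small.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Asymptotic regime and constants.}
The blocks are fixed and $n$ is large. The letters $c,C$ and the constants implied by $O(\cdot)$ and $\asymp$ depend only on the parameter $\rho$ below. We use a small constant $\tau=\tau(\rho)>0$, and then choose $C_0=C_0(\rho)$ large in terms of $\tau$. The constants $c,C$ do not depend on $\tau$, $C_0$ or time.

\paragraph{Graph notation.}
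We write $G$ for the random graph, $E$ for its edge set and $d$ for its unweighted distance. The neighborhood of $x$ is $\Gamma(x)$, and $\Gamma_{xy}=\Gamma(x)\cap\Gamma(y)$. Their sizes are $D_x$ and $D_{xy}$. An edge has \emph{type} $0$ if it lies inside a block and type $1$ otherwise, and $E_i$ is the set of edges of type $i$. Put
\[
\Gamma_i(x)=\{z:xz\in E_i\},\qquad \Gamma_i(x,y)=\Gamma_i(x)\cap\Gamma(y).
\]
The symbols $\av$ and $\Var$ denote mean and variance under the uniform measure on the indicated set, and $\av_x$ is the mean over all vertices. The entrywise maximum norm is $\|\cdot\|_{\max}$.

\subsection{The standing window}

\begin{assumption}[Bounded contrast]\label{ass:BC}
For a fixed $\rho\in(0,1/2)$ we have $\rho\le q\le1-\rho$ and $p_0\le1-\rho$.
\end{assumption}

\begin{assumption}[Logarithmic co-degrees]\label{ass:dens}
$n\bar p^{\,2}\ge C_0\log n$, where $C_0=C_0(\rho)$ is sufficiently large.
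\end{assumption}

Both are in force unless we say otherwise. Define
\[
\Lambda=n\bar p^{\,2},\qquad \delta=\sqrt{\log n/\Lambda}.
\]
Then $\bar p\,\delta=\sqrt{\log n/n}$ and $1/(n\bar p)\le1/\Lambda\le\delta^2$. By the choice of $C_0$, the ratio $\delta/\tau$ is as small as we wish.

\subsection{Curvature, the iteration and its benchmark}

For nonnegative weights $W$ on $E$ with positive weighted degrees, let $P_{xz}=W_{xz}/\sum_uW_{xu}$ and $P_x(S)=\sum_{z\in S}P_{xz}$. Let $m_x^\alpha$ put mass $\alpha$ at $x$ and mass $(1-\alpha)P_{xz}$ at each neighbor $z$. With $\mathcal W_1$ the Wasserstein distance for $d$, the LLY curvature of an edge is
\[
\kappa_W(x,y)=\lim_{\alpha\uparrow1}\frac{1-\mathcal W_1(m_x^\alpha,m_y^\alpha)}{1-\alpha}.
\]
It is continuous in $P$, because changing $P$ to $P'$ moves $m_x^\alpha$ by at most $(1-\alpha)\sum_z|P_{xz}-P'_{xz}|$ in $\mathcal W_1$. For positive weights, the dual formula of M\"unch and Wojciechowski \cite[Theorem~2.1, Corollary~2.2]{MW} reads
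\begin{equation}\label{eq:dual}
\kappa_W(x,y)=\min_\psi J(\psi),\qquad J(\psi)=1+\sum_z(P_{xz}-P_{yz})\psi(z).
\end{equation}
The minimum is over $\psi:\Gamma(x)\cup\Gamma(y)\to\mathbb Z$ that are $1$-Lipschitz for $d$, with $\psi(x)=0$ and $\psi(y)=1$.

The iteration is $W^{(0)}=A$ and $W^{(t+1)}_{xy}=\kappa_{W^{(t)}}(x,y)$ for $xy\in E$. The benchmark of \cite{Kot} starts from $w_0^{(0)}=w_1^{(0)}=1$ and evolves by
\[
w_0^{(t+1)}=\frac{(n-2)p_0^2w_0^{(t)}+np_1^2w_1^{(t)}}{(n-1)p_0w_0^{(t)}+np_1w_1^{(t)}},\qquad
w_1^{(t+1)}=\frac{(2n-2)p_0p_1w_1^{(t)}}{(n-1)p_0w_0^{(t)}+np_1w_1^{(t)}} .
\]
Let $K^{(t)}$ have entries $w_0^{(t)}$ inside blocks and $w_1^{(t)}$ across them, and let $W^{\star,(t)}=K^{(t)}\circ A$ (entrywise product). We work with the functions
\[
\varphi_0(s)=p_0\,\frac{1+q^2s}{1+qs},\qquad \varphi_1(s)=\frac{2p_1s}{1+qs},\qquad f(s)=\frac{\varphi_1(s)}{\varphi_0(s)}=\frac{2qs}{1+q^2s}.
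\]
In terms of $s_t^\star=w_1^{(t)}/w_0^{(t)}$,
\begin{equation}\label{eq:bench}
w_i^{(t+1)}=\varphi_i(s_t^\star)\,e^{O(1/n)},\qquad s_{t+1}^\star=f(s_t^\star)\,e^{O(1/n)}.
\end{equation}
The function $f$ is increasing, and $f(1)\le1-\rho^2/2$.

\section{Curvature in the SBM: an exact formula}\label{sec:curv}

\subsection{A good event for the base graph}

Let $H$ be a graph on $[2n]$, or on $[2n]$ with one vertex removed. Call $H$ \emph{typical} if the following hold, with a suitable constant $C_1=C_1(\rho)$, for all vertices $x$, all $i,j\in\{0,1\}$, all blocks $B,B'$ and all real functions $\phi$. Neighborhoods and blocks are those of $H$.
\begin{itemize}
\item[(T1)] $|\Gamma_i(x)|=np_i(1\pm C_1\delta)$, and $|\Gamma_i(x,y)|=np_ip_{|i-j|}(1\pm C_1\delta)$ for $y\in\Gamma_j(x)$.
\item[(T2)] $\av_{y\in\Gamma_j(x)}\big(\av_{\Gamma_i(x,y)}\phi-\av_{\Gamma_i(x)}\phi\big)^2\le C_1\delta^2\av_{\Gamma_i(x)}\phi^2$.
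\item[(T3)] $\av_{y\in B}\big(\av_{\Gamma(y)\cap B'}\phi-\av_{B'}\phi\big)^2\le C_1\delta^2\av_{B'}\phi^2$.
\end{itemize}
Given an edge $xy$, put $U_x=\Gamma(x)\setminus(\Gamma(y)\cup\{y\})$ and $U_x^0=U_x\cap\Gamma_0(x)$. Define $U_y$ and $U_y^0$ symmetrically.

\begin{lemma}[Good event]\label{lem:good}
There is an event $\mathcal E$ of probability at least $1-n^{-3}$ on which:
\begin{enumerate}
\item[(i)] $G$ and all graphs $G-w$ are typical, and $\|A-\E A\|_{\op}\le Cn\bar p\,\delta$.
\item[(ii)] For every ordered edge $(x,y)$, if no edge joins $S\subseteq U_x$ to $R\subseteq\Gamma(y)\setminus\{x\}$, then
\[
|U_y^0\setminus R|\ge9|S|\qquad\text{or}\qquad|U_x^0\setminus S|\ge9|R|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each of the following bounds fails with probability at most $n^{-10}$, by \eqref{eq:bern} in the Appendix. The scalar case gives (T1). The matrix case gives the bound on $A-\E A$. Applied conditionally on $\Gamma(x)$, it also shows that the principal submatrix of $A-\E A$ on $\Gamma(x)$ has norm $O(\sqrt{\Lambda\log n})=O(\Lambda\delta)$.

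For (T2) we may assume that $\phi$ has mean zero on $\Gamma_i(x)$. The $\Gamma_j(x)\times\Gamma_i(x)$ submatrix of $\E A$ sends $\phi$ to $0$ or to $-p_0\phi$. So the corresponding submatrix of $A$ sends $\phi$ to a vector of length $O(\Lambda\delta)\|\phi\|_2$. Dividing by $|\Gamma_i(x,y)|\asymp\Lambda$ gives (T2). In the same way (T3) follows from the bound on $A-\E A$. Deleting a vertex changes each count by at most one and does not increase operator norms, so the argument covers $G-w$.

(ii) Condition on $\Gamma(x)$ and $\Gamma(y)$, with sizes and intersections as in (T1). Since $p_0\le1-\rho$, both $U_x^0$ and $U_y^0$ have at least $m=cn\bar p$ elements. Pairs between $U_x$ and $\Gamma(y)\setminus\{x\}$ are still independent, and each is an edge with probability at least $p_1$. Suppose $(S,R)$ violates the claim, so that both sets are nonempty.

If $|S|=k\le m/18$, the sets $S$ and $U_y^0\setminus R$ can be chosen in at most $(2n+1)^{10k}$ ways. The set $U_y^0\cap R$ has at least $m/2$ elements, so it is not joined to $S$ with probability at most $e^{-c\Lambda k}$. The same count applies to $R$ and $U_x^0\setminus S$ if $|R|=k\le m/18$. If both sets are larger than $m/18$, there are at most $2^{Cn\bar p}$ choices, each of probability at most $e^{-c\Lambda n\bar p}$. For $C_0$ large the total is below $n^{-10}$. A union bound over $(x,y)$ finishes the proof.
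\end{proof}

\subsection{The curvature formula}

\begin{proposition}[Exact curvature]\label{prop:formula}
On $\mathcal E$, let $W$ be any positive weights with $\max_EW\le2\min_{E_0}W$. Then for every edge $xy$,
\begin{equation}\label{eq:formula}
\kappa_W(x,y)=\min\Big\{P_{xy}+P_{yx}+\sum_{z\in\Gamma_{xy}}\min\{P_{xz},P_{yz}\},\ \ 2P_{xy}+P_x(\Gamma_{xy}),\ \ 2P_{yx}+P_y(\Gamma_{xy})\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
Call the three quantities $J_0,J_1,J_2$. Let $\psi_0$ be the indicator of $\{y\}\cup U_y\cup\{z\in\Gamma_{xy}:P_{yz}>P_{xz}\}$. Then $J_0=J(\psi_0)$, $J_1=J(1-d(\cdot,y))$ and $J_2=J(d(\cdot,x))$. This proves the upper bound.

Let $\psi$ be any competitor in \eqref{eq:dual}. Its values lie in $\{-1,0,1\}$ on $U_x$, in $\{0,1\}$ on $\Gamma_{xy}$, and in $\{0,1,2\}$ on $U_y$. On $\Gamma'=\Gamma(y)\setminus\{x\}$ define the measure $\nu(z)=(P_{yz}-P_{xz})_+$, and put
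\[
S=\{z\in U_x:\psi(z)=-1\},\qquad R=\{z\in\Gamma':\psi(z)\ge1\},\qquad I_1=\nu(\Gamma'\setminus R)-P_x(S).
\]
Define $I_2$ in the same way with $(x,y,\psi)$ replaced by $(y,x,1-\psi)$. Comparing $\psi$ with $\psi_0$ vertex by vertex gives $J(\psi)=J_0+I_1+I_2$.

By (T1) and the hypothesis on $W$, every transition probability is at most $9$ times every transition probability of type $0$. No edge joins $S$ to $R$, so Lemma~\ref{lem:good}(ii) applies. Its first alternative gives $I_1\ge0$. Its second gives $P_x(U_x\setminus S)\ge\nu(R)$, and hence
\[
I_1\ge\nu(\Gamma')-P_x(U_x)=J_1-J_0 .
\]
Thus $I_1\ge\min\{0,J_1-J_0\}$, and likewise $I_2\ge\min\{0,J_2-J_0\}$. Finally, $(J_1-J_0)+(J_2-J_0)=\sum_{z\in\Gamma_{xy}}|P_{xz}-P_{yz}|\ge0$. So at most one of the two differences is negative, and $J(\psi)\ge\min\{J_0,J_1,J_2\}$.
\end{proof}

\subsection{Sharp concentration and optimality}

\begin{corollary}[Unweighted curvature]\label{cor:first}
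On $\mathcal E$, every $xy\in E_i$ satisfies
\[
\kappa_A(x,y)=\frac{D_{xy}+2}{\max\{D_x,D_y\}}=w_i^{(1)}+O\Big(\sqrt{\frac{\log n}{n}}\Big).
\]
\end{corollary}

\begin{proof}
Take $W=A$ in \eqref{eq:formula} and use (T1).
\end{proof}

\begin{remark}
The bound $q\le1-\rho$ has not been used so far in this section. In particular, with high probability all edges of $G(2n,p)$ have curvature $p(1+O(\delta))>0$ when $np^2\ge C_0\log n$ and $p\le1-\rho$.
\end{remark}

\begin{proposition}[The rate and the density are optimal]\label{prop:sharp}
Under Assumption~\ref{ass:BC} there is $c>0$ such that each of the following holds with probability tending to $1$.
\begin{enumerate}
\item[(i)] If $\Lambda\ge C_0\log n$, then $\|W^{(1)}-W^{\star,(1)}\|_{\max}\ge c\sqrt{\log n/n}$.
\item[(ii)] If $1\le\Lambda\le c\log n$, then $\kappa_A(x,y)<0$ for some edge $xy$.
\end{enumerate}
\end{proposition}

\begin{proof}
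All assertions below hold with probability tending to $1$. Fix $x$ and reveal $\Gamma(x)$. We have $|\Gamma_i(x)|\asymp n\bar p\ge\sqrt n$. Choose $Z\subseteq\Gamma_0(x)$ of size $\lfloor n^{1/4}\rfloor$. For $y\in Z$, let $D'_y$ count the neighbors of $y$ in $\Gamma(x)\setminus Z$. These counts are independent of each other and of the edges inside $Z$. Each is a sum of two independent binomials with means $\asymp\Lambda$.

(i) By Chebyshev's inequality, $|\Gamma_i(x)|=np_i(1+o(\delta))$. Also $|Z|\bar p=o(\Lambda\delta)$. So $D'_y$ has mean $n(p_0^2+p_1^2)+o(\Lambda\delta)$. Recall that $\Lambda\delta=\sqrt{\Lambda\log n}$. By \eqref{eq:anti}, for a small constant $c'>0$,
\[
\Pr\big(D'_y\le n(p_0^2+p_1^2)-c'\Lambda\delta\big)\ge n^{-1/8}.
\]
Hence some $y\in Z$ has this property. By Markov's inequality the first such $y$ has $o(\Lambda\delta)$ neighbors in $Z$. Therefore $\kappa_A(x,y)\le(D_{xy}+2)/D_x\le w_0^{(1)}-c\bar p\,\delta$.

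(ii) Now $\Pr(D'_y=0)\ge e^{-C\Lambda}\ge n^{-1/8}$, and $|Z|\bar p\to0$. As in (i) we find $y\in Z$ with $\Gamma_{xy}=\emptyset$. Reveal the rest of $\Gamma(y)$, so that $D_y\asymp n\bar p$. The pairs between $U_x$ and $U_y$ have not been examined. Each vertex of $U_x$ independently has no neighbor in $U_y$ with probability at least $n^{-1/8}$, so the set $S$ of such vertices has at least $n^{1/4}$ elements. Let $\psi$ equal $-1$ on $S$, $1$ on $U_y\cup\{y\}$, and $0$ elsewhere. It is $1$-Lipschitz, and $J(\psi)=(1-|S|)/D_x+1/D_y<0$.
\end{proof}

\section{One-step Ricci reweighting: contraction estimates}\label{sec:one}

This section is deterministic. We fix a typical graph $H$, and all graph notation refers to $H$.

\subsection{Logarithmic coordinates and norms}

For a real function $\xi$ on the edges, let $(F\xi)_{xy}$ be the logarithm of the right side of \eqref{eq:formula} for the weights $W=e^\xi$. We write $F_H$ when the graph matters. For an edge function $\eta$ define
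\[
\eta_x^i=\av_{z\in\Gamma_i(x)}\eta_{xz},\qquad m_i(\eta)=\av_x\eta_x^i,\qquad\beta(\eta)=m_1(\eta)-m_0(\eta),
\]
and let $\eta^\perp=\eta-m_i(\eta)$ on $E_i$. The \emph{contrast} of $\xi$ is $s(\xi)=e^{\beta(\xi)}$. We study $F$ on the convex set
\[
\cR=\cR_H=\big\{\xi:\ \|\xi^\perp\|_{\max}\le\tau,\ \ s(\xi)\le1-\rho^2/4\big\}.
\]

\begin{lemma}[One step to leading order]\label{lem:crude}
Let $\xi\in\cR$ or $\xi=0$, and put $s=s(\xi)$. Then
\[
F\xi=\log\varphi_i(s)+O(\delta+\|\xi^\perp\|_{\max})\quad\text{on }E_i.
\]
In particular $s(F\xi)=f(s)e^{O(\tau)}\le1-\rho^2/3$. If $\xi\in\cR$ and $xy\in E_1$, the minimum in \eqref{eq:formula} equals
\begin{equation}\label{eq:cross}
P_{xy}+P_{yx}+P_x(\Gamma_1(x,y))+P_y(\Gamma_1(y,x)).
\end{equation}
\end{lemma}

\begin{proof}
Let $\epsilon=\delta+\|\xi^\perp\|_{\max}$. By (T1),
\begin{equation}\label{eq:P}
P_{xz}=\frac{s^i\,(1+O(\epsilon))}{np_0(1+qs)}\qquad(z\in\Gamma_i(x)).
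\end{equation}
Insert this and (T1) into \eqref{eq:formula}. The terms $P_{xy}$ and $P_{yx}$ have relative size $O(1/\Lambda)$. On $E_0$ all three quantities equal $\varphi_0(s)(1+O(\epsilon))$. On $E_1$ the first equals $\varphi_1(s)(1+O(\epsilon))$, and the other two equal $\frac{1+s}{2s}\varphi_1(s)(1+O(\epsilon))$. When $s\le1-\rho^2/4$, the first is therefore the smallest, and each of its inner minima selects the transition of type $1$.
\end{proof}

We use the row norms and their mean,
\[
\|\eta\|_x^2=\sum_i\av_{z\in\Gamma_i(x)}\eta_{xz}^2,\qquad\|\eta\|^2=\av_x\|\eta\|_x^2 .
\]
Note that $\|\eta\|_{\max}\le2n\|\eta\|$. Contraction will hold in the seminorms
\begin{gather*}
[\eta]_x^2=\Var_{z\in\Gamma_0(x)}\eta_{xz}+\tfrac12\Var_{z\in\Gamma_1(x)}\eta_{xz}+\big(\eta_x^1-\eta_x^0-\beta(\eta)\big)^2,\\
[\eta]^2=\av_x\,[\eta]_x^2,\qquad\langle\eta\rangle_x=[\eta]_x+\tfrac1{20}\|\eta^\perp\|_x ,
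\end{gather*}
which depend only on $\eta^\perp$. The influence of the other rows on row $x$ is measured by
\[
\ext_x(\eta)^2=\|\eta\|^2+\av_{y\in\Gamma(x)}\Big(\|\eta\|_y^2+\av_{z\in\Gamma_{xy}}\eta_{yz}^2\Big).
\]
Each of the two averages here runs over a fraction $\asymp\bar p$ of the corresponding range in $\|\eta\|^2$. Hence
\begin{equation}\label{eq:ext}
\ext_x(\eta)\le C\|\eta\|/\bar p .
\end{equation}

\begin{lemma}[Equivalence of norms]\label{lem:equiv}
$\langle\eta\rangle_x\asymp\|\eta^\perp\|_x$ and $[\eta]\asymp\|\eta^\perp\|$.
\end{lemma}

\begin{proof}
Assume $\eta=\eta^\perp$. Clearly $[\eta]_x\le C\|\eta\|_x$, so only $\|\eta\|\le C[\eta]$ needs proof. Put $\epsilon=[\eta]+\delta\|\eta\|$, and measure vertex functions by their root mean square.

On a cross edge, $\eta_x^1-\eta_z^1=(\eta_{xz}-\eta_z^1)-(\eta_{xz}-\eta_x^1)$. By Jensen's inequality and (T1), the function $x\mapsto\eta_x^1-\av_{z\in\Gamma_1(x)}\eta_z^1$ therefore has size $O([\eta])$. By (T3), the difference between $\eta^1_x$ and the mean of $\eta^1$ over the block opposite to $x$ has size $O(\epsilon)$. Averaging over one block shows that the two block means differ by $O(\epsilon)$. Since $m_1(\eta)=0$, both are $O(\epsilon)$. So $\eta^1$ has size $O(\epsilon)$. The same holds for $\eta^0$, because $\eta^1-\eta^0$ has size at most $[\eta]$. Adding the row variances gives $\|\eta\|\le C\epsilon$, and we absorb the term $C\delta\|\eta\|$.
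\end{proof}

\subsection{Linearization}

Expanding the inner minima writes the right side of \eqref{eq:formula} as a minimum of finitely many linear forms in $P$. Each form contains exactly one of $P_{xz},P_{yz}$ for every $z\in\Gamma_{xy}$, and two terms from $\{P_{xy},P_{yx}\}$. Given $\xi\in\cR$, choose a minimizing form on each edge, taking \eqref{eq:cross} on $E_1$. We call the derivative at $\xi$ of the logarithms of these forms a \emph{tangent} $\cD$ at $\xi$. Explicitly,
\begin{equation}\label{eq:tangent}
(\cD\eta)_{xy}=\sum_{u\in\{x,y\}}\sum_z\pi_{xy}(u,z)\Big(\eta_{uz}-\sum_vP_{uv}\eta_{uv}\Big),
\end{equation}
where $\pi_{xy}(u,z)$ is the fraction of the chosen form contributed by $P_{uz}$. Thus $\pi_{xy}$ is a probability measure, and we write $\pi_{xy}(h)=\sum\pi_{xy}(u,z)h_{uz}$.

With $s=s(\xi)$, put
\[
\lambda=\frac1{1+qs},\qquad\mu=\mu_0=\frac1{1+q^2s},\qquad\mu_1=1-\mu,\qquad\text{so that }\ \tfrac12\le\lambda\le\mu\le1 .
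\]
By \eqref{eq:P} and (T1), the following hold up to factors $1+O(\tau)$.
\begin{itemize}
\item $P_x$ spreads mass $\lambda$ uniformly on $\Gamma_0(x)$, and mass $1-\lambda$ uniformly on $\Gamma_1(x)$.
\item For $xy\in E_1$, the measure $\pi_{xy}$ spreads mass $\frac12$ uniformly on each of $\{x\}\times\Gamma_1(x,y)$ and $\{y\}\times\Gamma_1(y,x)$.
\item For $xy\in E_0$ and $z\in\Gamma_i(x,y)$, it gives mass $\mu_i/|\Gamma_i(x,y)|$ to one of $(x,z)$ and $(y,z)$.
\end{itemize}
The remaining mass of $\pi_{xy}$ is $O(1/\Lambda)$ and lies on the edge $xy$ itself. In particular, for $h\ge0$,
\begin{equation}\label{eq:pi}
\pi_{xy}(h)\le C\Big(\frac{h_{xy}}\Lambda+\av_{z\in\Gamma_{xy}}(h_{xz}+h_{yz})\Big).
\end{equation}
Our estimates will hold for every choice between $(x,z)$ and $(y,z)$. Errors will be expressed through
\[
e_x(y;\eta)=\tau\Big(\|\eta\|_x+|\eta_{xy}|+\av_{z\in\Gamma_{xy}}|\eta_{xz}|\Big)+\sum_i\Big|\av_{z\in\Gamma_i(x,y)}\eta_{xz}-\eta_x^i\Big| .
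\]
Jensen's inequality, (T1) and (T2) give
\begin{equation}\label{eq:e}
\av_{y\in\Gamma(x)}e_x(y;\eta)^2\le C\tau^2\|\eta\|_x^2 .
\end{equation}

\begin{lemma}[Tangents contract transverse directions]\label{lem:tangent}
Let $\gamma=0.99$. Let $\cD$ be a tangent at a point of $\cR$ with contrast $s$, and let $\eta=\eta^\perp$. Then:
\begin{enumerate}
\item[(i)] $\cD\ones=0$, and $\cD\ones_{E_1}=\lambda-\mu\ones_{E_0}+O(\tau s)$ on every edge.
\item[(ii)] $\|\cD\eta\|\le C\|\eta\|$ and $[\cD\eta]\le\gamma[\eta]$.
\item[(iii)] $\langle\cD\eta\rangle_x\le\gamma\langle\eta\rangle_x+C\ext_x(\eta)$ for every $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), note that $P_u(\Gamma_1(u))=(1-\lambda)(1+O(\tau))$. Also $\pi_{xy}(\ones_{E_1})$ equals $1$ on $E_1$ and $(1-\mu)(1+O(\tau))$ on $E_0$. Both $1-\lambda$ and $1-\mu$ are at most $s$, so (i) follows from \eqref{eq:tangent}. The first bound in (ii) follows from \eqref{eq:tangent}, \eqref{eq:pi} and Jensen's inequality.

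\smallskip\noindent\emph{Step 1 (decomposition).}
Put $g_x=\eta_x^1-\eta_x^0$ and $\theta_{xz}=\eta_{xz}-\lambda\eta_x^0-(1-\lambda)\eta_x^1$. The function $\theta_{x\cdot}$ has mean $-(1-\lambda)g_x$ on $\Gamma_0(x)$ and mean $\lambda g_x$ on $\Gamma_1(x)$. On $E_0$, write the selected one of $\theta_{xz},\theta_{yz}$ as $\frac12(\theta_{xz}+\theta_{yz})\pm\frac12(\theta_{xz}-\theta_{yz})$. The description of $\pi_{xy}$ gives
\begin{equation}\label{eq:decomp}
(\cD\eta)_{xy}=Q_{xy}+N_{xy}+O\big(e_x(y;\eta)+e_y(x;\eta)\big),
\end{equation}
where
\[
Q_{xy}=\begin{cases}\frac{\lambda-\mu}2(g_x+g_y)&\text{on }E_0,\\[2pt] \frac\lambda2(g_x+g_y)&\text{on }E_1,\end{cases}
\]
and $N$ collects the terms with signs $\pm$. Thus $N=0$ on $E_1$, and by Jensen's inequality
\begin{equation}\label{eq:N}
N_{xy}^2\le\frac14\sum_i\mu_i\av_{z\in\Gamma_i(x,y)}(\theta_{xz}-\theta_{yz})^2\qquad\text{on }E_0 .
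\end{equation}
Let $\ell=1-\lambda(1-\lambda)\in[\frac34,1]$. Since $\mu\ge\lambda\ge\frac12$, we have $\mu_1\le\frac12$ and $\mu(1-\lambda)^2+(1-\mu)\lambda^2\le\lambda(1-\lambda)$. Therefore
\begin{equation}\label{eq:Theta}
\Theta_x^2:=\sum_i\mu_i\av_{z\in\Gamma_i(x)}\theta_{xz}^2\le[\eta]_x^2-\ell g_x^2 .
\end{equation}

\smallskip\noindent\emph{Step 2 (the term $N$).}
Put $\mathsf g^2=\av_xg_x^2$. Average \eqref{eq:N} over $x$ and $y\in\Gamma_0(x)$. By (T1), at the cost of a factor $1+O(\delta)$, we may instead choose $z$ first, then $x\in\Gamma_i(z)$, and then $y\in\Gamma_i(z,x)$. For fixed $z$ let $\phi(x)=\theta_{xz}$. By (T1), the averages of $\phi(x)^2$ and $\phi(y)^2$ are $(1+O(\delta))\av_{\Gamma_i(z)}\phi^2$. By (T2), the average of $\phi(x)\phi(y)$ is at least $(\av_{\Gamma_i(z)}\phi)^2-C\delta\av_{\Gamma_i(z)}\phi^2$. Exchanging the order of $x$ and $z$ once more, we get $\|N\|^2\le(\frac12+C\delta)\av_x\Theta_x^2$. Since $N$ vanishes on $E_1$, we have $[N]^2=\|N\|^2-m_0(N)^2$. Hence
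\[
[N]^2\le\big(\tfrac12+C\delta\big)\big([\eta]^2-\ell\,\mathsf g^2\big).
\]

\smallskip\noindent\emph{Step 3 (the term $Q$).}
Averaged over $x$, the two row variances of $Q$ are at most $\frac14(\mu-\lambda)^2\mathsf g^2$ and $\frac14\lambda^2\mathsf g^2$, up to factors $1+O(\delta)$. Next,
\[
Q_x^1-Q_x^0=\frac\mu2g_x+\frac\lambda2\av_{\Gamma_1(x)}g+\frac{\mu-\lambda}2\av_{\Gamma_0(x)}g .
\]
Let $\bar g_x$ be the mean of $g$ over the block of $x$. Since $\av_xg_x=0$, the mean over the other block is $-\bar g_x(1+O(1/n))$. By (T3), up to an error of root mean square $O(\delta\mathsf g)$, the last display equals $\frac\mu2(g_x-\bar g_x)+(\mu-\lambda)\bar g_x$. The two summands are orthogonal, and both coefficients lie in $[0,\frac12]$. Using $\mu-\lambda\le1-\lambda$, we obtain
\[
[Q]^2\le\tfrac14\big((1-\lambda)^2+\tfrac12\lambda^2+1+C\delta\big)\mathsf g^2
=\tfrac14\big(2\ell-\tfrac12\lambda^2+C\delta\big)\mathsf g^2\le\big(\tfrac{15}{32}+C\delta\big)\ell\,\mathsf g^2 .
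\]
By Cauchy--Schwarz, $[N]+[Q]\le(\frac{31}{32}+C\delta)^{1/2}[\eta]$. The error in \eqref{eq:decomp} contributes $O(\tau)[\eta]$, by \eqref{eq:e} and Lemma~\ref{lem:equiv}. As $\sqrt{31/32}<\gamma$, this proves (ii).

\smallskip\noindent\emph{Step 4 (a single row).}
Fix $x$ and let $\epsilon=\tau\|\eta\|_x+\ext_x(\eta)$. The error in \eqref{eq:decomp} has row norm $O(\epsilon)$, and so does the part of $Q_{xy}$ involving $g_y$. The global means $m_i(\cD\eta)$ are $O(\|\eta\|)=O(\epsilon)$. By \eqref{eq:N}, Minkowski's inequality and (T1), $\|N\|_x\le\frac12\Theta_x+C\epsilon$. The part of $Q_{xy}$ involving $g_x$ is constant on each $\Gamma_i(x)$, and its two values differ by $\frac\mu2g_x$. Therefore
\[
[\cD\eta]_x\le\tfrac12\Theta_x+\tfrac12|g_x|+C\epsilon\le\sqrt{7/12}\,[\eta]_x+C\epsilon,\qquad
\|(\cD\eta)^\perp\|_x\le2[\eta]_x+C\epsilon .
\]
Here we used $\Theta_x^2+\frac34g_x^2\le[\eta]_x^2$, from \eqref{eq:Theta}, and Cauchy--Schwarz. Since $\sqrt{7/12}+\frac2{20}<\gamma$, part (iii) follows once $C\tau\le\gamma/20$.
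\end{proof}

\subsection{Comparison of two weightings}

\begin{proposition}[One-step stability]\label{prop:diff}
Let $\xi,\tilde\xi\in\cR$ have contrasts $s,\tilde s$. Put $\eta=\xi-\tilde\xi$, $\eta'=F\xi-F\tilde\xi$, $b=\beta(\eta)$ and $\hat s=\int_0^1s^u\tilde s^{1-u}\,du$, so that $\hat s|b|=|s-\tilde s|$. Then
\begin{align}
[\eta']&\le\gamma[\eta]+C\tau\hat s|b|,\label{eq:d1}\\
|\beta(\eta')-(1-k\hat s)b|&\le C[\eta]\qquad\text{for some }k\in[c,1],\label{eq:d2}\\
\langle\eta'\rangle_x&\le\gamma\langle\eta\rangle_x+C\ext_x(\eta^\perp)+C\hat s|b|,\label{eq:d3}\\
|(\eta')^\perp_{xy}|&\le\pi_{xy}(|\eta^\perp|)+C\max_v\|\eta^\perp\|_v+C\hat s|b|,\label{eq:d4}
\end{align}
where the $\pi_{xy}$ are probability measures satisfying \eqref{eq:pi}. If $b=0$, the right side of \eqref{eq:d4} also bounds $|\eta'_{xy}|$. Moreover, for a constant $M=M(\rho)$, the seminorm $Y(\eta)=|\beta(\eta)|+M[\eta]$ satisfies
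\begin{equation}\label{eq:d5}
Y(\eta')\le(1-c\hat s)\,Y(\eta).
\end{equation}
\end{proposition}

\begin{proof}
Along the segment $\tilde\xi+u\eta\in\cR$, all the forms are real-analytic in $u$. So minimizing forms can be chosen piecewise constant in $u$, and $\eta'=\int_0^1\cD_u\eta\,du$. Here $\cD_u$ is a tangent at a point of contrast $s_u=s^u\tilde s^{1-u}$. Write $\eta=m_0(\eta)\ones+b\ones_{E_1}+\eta^\perp$. By Lemma~\ref{lem:tangent}(i),
\[
\|(\cD_u\ones_{E_1})^\perp\|_{\max}\le C\tau s_u,\qquad
\beta(\cD_u\ones_{E_1})=1-s_u\Big(\frac{q^2}{1+q^2s_u}+O(\tau)\Big),
\]
and the bracket lies in $[c,1]$. Apply Lemma~\ref{lem:tangent}(ii),(iii) to $\eta^\perp$ and integrate. With Lemma~\ref{lem:equiv}, this gives \eqref{eq:d1}--\eqref{eq:d3}. The entrywise bounds follow from \eqref{eq:tangent}, with $\pi_{xy}$ averaged over $u$, and from $|m_i(\cD_u\eta^\perp)|\le C\|\eta^\perp\|$.

Finally, choose $M$ so that the constant in \eqref{eq:d2} is at most $(1-\gamma)M/4$. Then
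\[
Y(\eta')\le\big(1-k\hat s+CM\tau\hat s\big)|b|+\big(\gamma+\tfrac{1-\gamma}4\big)M[\eta].
\]
This gives \eqref{eq:d5}, because $\tau$ is small and $\hat s\le1$.
\end{proof}

\section{Infinite-horizon iterated Ricci reweighting}\label{sec:iter}

The \emph{orbit} of a typical graph $H$ is the sequence $\xi_0=0$, $\xi_{t+1}=F_H\xi_t$. Write $s_t=s(\xi_t)$, and let $T_H\le\infty$ be the supremum of those $T$ for which $\xi_1,\dots,\xi_T\in\cR_H$. Lemma~\ref{lem:crude} gives $T_H\ge1$. We shall prove that $T_G=\infty$ with high probability.

\subsection{The contrast recursion}

\begin{lemma}[Scalar errors do not accumulate]\label{lem:scalar}
Let $0\le\epsilon\le1$. Suppose $\sigma_0=1$ and $e^{-\epsilon}f(\sigma_t)\le\sigma_{t+1}\le e^\epsilon f(\sigma_t)$ for all $t$. Then $|\sigma_t-f^{\circ t}(1)|\le C\epsilon$ for all $t$. Moreover, $f^{\circ t}(1)\to s_\star:=(2q-1)_+/q^2$, and $\inf_t\sigma_t>0$ if $2q>e^\epsilon$.
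\end{lemma}

\begin{proof}
Let $\omega_0=1/(2q)$ and $y_t(\omega)=\omega^t+q^2\sum_{j=1}^t\omega^j$. Since $1/f(s)=\omega_0(1/s+q^2)$, we have $1/f^{\circ t}(1)=y_t(\omega_0)$ and
\[
y_t(e^{-\epsilon}\omega_0)\le1/\sigma_t\le y_t(e^\epsilon\omega_0).
\]
This gives the last two claims. For the first, note that
\[
\omega y_t'(\omega)\le2\sum_{j=1}^tj\omega^j,\qquad
y_t(\omega)^2\ge q^4\Big(\sum_{j=1}^t\omega^j\Big)^2\ge q^4\omega\sum_{j=1}^tj\omega^j .
\]
So the derivative of $1/y_t$ with respect to $\log\omega$ is at most $2/(q^4\omega)$ in absolute value, for every $t$.
\end{proof}

The contraction in \eqref{eq:d5} degenerates as the contrast tends to zero. The next lemma compensates for this, including at the critical value $q=1/2$.

\begin{lemma}[Orbits are almost monotone and have finite length]\label{lem:orbit}
The orbit of a typical graph $H$ satisfies:
\begin{enumerate}
\item[(i)] $s_t\le Cs_j$ whenever $1\le j\le t\le T_H$;
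\item[(ii)] $\sum_{1\le t<T_H}\big(\|\xi_{t+1}^\perp-\xi_t^\perp\|+|s_{t+1}-s_t|\big)\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $1\le t<T_H$, apply Proposition~\ref{prop:diff} to $\xi_{t+1}$ and $\xi_t$. Write $a_t=[\xi_{t+1}-\xi_t]\le C\tau$, $b_t=\log(s_{t+1}/s_t)$ and $Y_t=|b_t|+Ma_t$, and let $\hat s_t$ be the corresponding mean of $s_{t+1}$ and $s_t$. By Lemma~\ref{lem:crude},
\begin{equation}\label{eq:b}
b_t=\log\frac{2q}{1+q^2s_t}+O(\tau),
\end{equation}
and this also holds at $t=0$. In particular $s_{t+1}\ge\rho s_t/2$ and $Y_1\le C$.

By \eqref{eq:d5}, $c\hat s_tY_t\le Y_t-Y_{t+1}$. Hence $\sum|s_{t+1}-s_t|=\sum\hat s_t|b_t|\le C$. Summing \eqref{eq:d1} then gives $\sum a_t\le C$. With Lemma~\ref{lem:equiv}, this proves (ii).

For (i), put $s_\circ=(1-\gamma)/4$ and $s_\bullet=\rho s_\circ/2$. Suppose first that $f(s_\bullet/2)\ge s_\bullet/2$. By \eqref{eq:b}, $b_t>0$ whenever $s_t\le s_\bullet/4$. So $\rho s_\bullet/8\le s_t\le1$ throughout, and (i) follows.

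Otherwise \eqref{eq:b} gives $b_t\le-c$ whenever $s_t\ge s_\bullet$. We show that $s_t$ is then nonincreasing. Let $t_0$ be the first time at which $s_{t_0}\le s_\circ$. Only times $t\ge t_0$ need an argument. Since $s_{t_0}\ge s_\bullet$ and $a_{t_0}\le C\tau$, the conditions
\[
s_t\le s_\circ,\qquad -b_t\ge Ma_t
\]
hold at $t=t_0$. Suppose they hold at $t$. Then $s_{t+1}\le s_t$ and $\hat s_t\le s_\circ$. By \eqref{eq:d1}, \eqref{eq:d2} and the choice of $M$,
\[
-b_{t+1}\ge\Big(1-s_\circ-\frac{1-\gamma}4\Big)|b_t|=\frac{1+\gamma}2|b_t|\ge(\gamma+CM\tau)|b_t|\ge Ma_{t+1}.
\]
So the conditions persist, and $b_t\le0$ for all $t<T_H$.
\end{proof}

\subsection{Deleting one vertex}

From now on $\xi_t$ denotes the orbit of $G$, and $\xi_t^w$ that of $G-w$. The projection $\perp$ and the norms of $\xi_t^w$ are taken in $G-w$.

\begin{lemma}[Leave-one-out stability, uniformly in time]\label{lem:loo}
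On $\mathcal E$, suppose that $\|\xi_t^\perp\|_{\max}\le\tau/2$ for $1\le t\le T$. Then $T_G\ge T$, and for every vertex $w$ we have $T_{G-w}\ge T$ and
\[
|\xi_t^\perp-(\xi_t^w)^\perp|\le C\delta^2\qquad\text{on all edges of }G-w,\quad1\le t\le T .
\]
\end{lemma}

\begin{proof}
By induction, Lemma~\ref{lem:crude} gives $s_t\le1-\rho^2/3$ for $1\le t\le T$. Hence $T_G\ge T$. Let $H=G-w$ and $\epsilon=1/(n\bar p)$, and let $\zeta_t$ be the restriction of $\xi_t$ to $H$. Restriction changes each $m_i(\xi_t)$ by $O(\epsilon)$. So $\zeta_t^\perp=\xi_t^\perp+O(\epsilon)$ and $s(\zeta_t)=s_te^{O(\epsilon)}$, and therefore $\zeta_t\in\cR_H$ for $1\le t\le T$. All norms below are those of $H$.

\smallskip\noindent\emph{Step 1 (the direct effect of $w$).}
Write $\zeta_{t+1}=F_H\zeta_t+r_t$ for $0\le t<T$. Deleting $w$ multiplies each remaining transition probability by $1+O(\epsilon)$. If $w\in\Gamma_{xy}$, it also removes one term from each form for the edge $xy$. That term has relative size $O(1/\Lambda)$ in every form if $t=0$ or $xy\in E_0$. In the remaining case it has relative size $O(1/\Lambda)$ in \eqref{eq:cross}, which is minimizing in both graphs. Thus
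\[
|(r_t)_{xy}|\le C\epsilon+C\Lambda^{-1}\ones\{x,y\in\Gamma(w)\}.
\]
By (T1), the edges inside $\Gamma(w)$ form a fraction $O(\bar p^{\,2})$ of all edges. Since $\bar p/\Lambda=\epsilon$,
\[
\|r_t\|\le C\epsilon,\qquad\|r_t\|_{\max}\le C/\Lambda .
\]
Put $\eta_t=\zeta_t-\xi_t^w$ and $T'=\min\{T,T_H+1\}$. Then $\eta_1=r_0$. For $1\le t<T'$, Proposition~\ref{prop:diff} applies to $\zeta_t$ and $\xi_t^w$, and in its notation $\eta_{t+1}=\eta_t'+r_t$. Let $b_t$ and $\hat s_t$ be the corresponding quantities.

\smallskip\noindent\emph{Step 2 (the whole graph).}
By \eqref{eq:d5}, $Y(\eta_{t+1})\le(1-c\hat s_t)Y(\eta_t)+C\epsilon$. Lemma~\ref{lem:orbit}(i), applied to both $G$ and $H$, gives $\hat s_j\ge c\hat s_t$ for $1\le j\le t<T'$. Hence
\[
Y(\eta_t)\le C\epsilon\sum_{k\ge0}(1-c\hat s_t)^k\le C\epsilon/\hat s_t\qquad(t<T').
\]
So $\hat s_t|b_t|\le C\epsilon$ for $t<T'$. Now \eqref{eq:d1} and Lemma~\ref{lem:equiv} give $\|\eta_t^\perp\|\le C\epsilon$ for $t\le T'$.

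\smallskip\noindent\emph{Step 3 (rows).}
By \eqref{eq:ext}, $\ext_x(\eta_t^\perp)\le C\epsilon/\bar p=C/\Lambda$. So \eqref{eq:d3} gives $\langle\eta_{t+1}\rangle_x\le\gamma\langle\eta_t\rangle_x+C/\Lambda$. It follows that $\|\eta_t^\perp\|_x\le C/\Lambda$ for all $x$ and all $t\le T'$.

\smallskip\noindent\emph{Step 4 (entries).}
Let $h_t=|\eta_t^\perp|$. We have $h_1\le C/\Lambda$, and \eqref{eq:d4} gives $(h_{t+1})_{xy}\le\pi^t_{xy}(h_t)+C/\Lambda$. For a large constant $C_2$ and integers $j\ge0$, define
\[
h_{t,j}=(h_t-jC_2/\Lambda)_+ .
\]
Then $h_{1,j}=0$ for $j\ge1$. Because $\pi^t_{xy}$ is a probability measure,
\[
(h_{t+1,j+1})_{xy}\le\big(\pi^t_{xy}(h_{t,j})+(C-C_2)/\Lambda\big)_+ .
\]
By \eqref{eq:pi}, every $h\ge0$ satisfies $\pi^t_{xy}(h)\le C\big(\|h\|_x+\|h\|_y+e_x(y;h)+e_y(x;h)\big)$. For $h=h_{t,j}\le h_t$, the row norms are at most $C/\Lambda$ by Step~3. They are therefore absorbed if $C_2$ is large, which leaves
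\[
(h_{t+1,j+1})_{xy}\le C\big(e_x(y;h_{t,j})+e_y(x;h_{t,j})\big).
\]
By \eqref{eq:e}, $\|h_{t+1,j+1}\|\le C\tau\|h_{t,j}\|\le\frac12\|h_{t,j}\|$. Induction on $j$ gives $\|h_{t,j}\|\le C2^{-j}/\Lambda$ for all $t\le T'$. Take $j=\lceil\log_2n\rceil$ and use $\|\cdot\|_{\max}\le2n\|\cdot\|$. We obtain
\[
\|h_t\|_{\max}\le C\log n/\Lambda=C\delta^2\qquad(t\le T').
\]

In particular $\|(\xi^w_{T'})^\perp\|_{\max}\le\tau/2+C\delta^2\le\tau$. With the contrast bound of Lemma~\ref{lem:crude}, this shows $\xi_{T'}^w\in\cR_H$. So $T'\ne T_H+1$, that is, $T'=T\le T_H$.
\end{proof}

The orbit of $G-w$ is independent of the edges at $w$. Its finite length lets us use this independence at infinitely many times.

\begin{lemma}[Neighborhoods sample the deleted orbits]\label{lem:sample}
There is an event $\mathcal E'$ of probability at least $1-n^{-3}$ on which the following holds. For every $w$ such that $G-w$ is typical, every $1\le t\le T_{G-w}$ and every $x\ne w$, the function $\phi=(\xi_t^w)^\perp$ satisfies
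\[
\sum_{z\in\Gamma(x)\setminus\{w\}}A_{wz}\phi_{xz}^2\le C\Lambda\big(\|\phi\|_x^2+\delta^2\big),\qquad
\sum_{y\ne w}A_{wy}\|\phi\|_y^2\le Cn\bar p\,\big(\|\phi\|^2+\delta^2\big).
\]
\end{lemma}

\begin{proof}
Fix $w$ and condition on a typical $G-w$. By Lemma~\ref{lem:orbit}(ii), the sequence $(\xi_t^w)^\perp$, $1\le t\le T_{G-w}$, has length $O(n)$ in $\|\cdot\|_{\max}$. So it has a subset of size $O(n^2)$, determined by $G-w$, that comes within $1/n$ of every term.

For $\phi$ in this subset, each of the two sums has independent terms in $[0,1]$. Their means are $O(\Lambda\|\phi\|_x^2)$ and $O(n\bar p\|\phi\|^2)$. By \eqref{eq:upper}, a sum exceeds twice its mean plus $10\log n=10\Lambda\delta^2$ with probability at most $n^{-10}$. Take a union bound over the $O(n^4)$ triples $(w,\phi,x)$. Passing from the subset to the whole sequence changes both sides by $O(1)$, which is absorbed.
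\end{proof}

\subsection{Iterate tracking for all time}

\begin{theorem}[Infinite-horizon tracking]\label{thm:main}
For every $\rho\in(0,1/2)$ there are constants $C_0,C$ such that the following holds for all large $n$. Suppose that Assumption~\ref{ass:BC} holds and that $n\bar p^{\,2}\ge C_0\log n$. With probability at least $1-n^{-2}$, all iterates $W^{(t)}$ are defined and positive on $E$, and
\[
\sup_{t\ge0}\big\|W^{(t)}-W^{\star,(t)}\big\|_{\max}\le C\sqrt{\frac{\log n}n}.
\]
On the same event there are numbers $s_t>0$, with $s_0=1$, such that uniformly in $t\ge0$ and $xy\in E_i$,
\begin{equation}\label{eq:mult}
W^{(t+1)}_{xy}=\varphi_i(s_t)\,e^{O(\delta)},\qquad s_{t+1}=f(s_t)\,e^{O(\delta)} .
\end{equation}
\end{theorem}

\begin{proof}
Work on $\mathcal E\cap\mathcal E'$. We show by induction that
\begin{equation}\label{eq:goal}
\xi_{t+1}=\log\varphi_i(s_t)+O(\delta)\quad\text{on }E_i
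\end{equation}
for all $t\ge0$. This implies $\|\xi_{t+1}^\perp\|_{\max}\le C\delta\le\tau/2$. Lemma~\ref{lem:crude} gives the case $t=0$. For the inductive step we assume only that $\|\xi_t^\perp\|_{\max}\le\tau/2$ for $1\le t\le T$, so the constant in \eqref{eq:goal} does not grow with $T$.

\smallskip\noindent\emph{Transfer of the sampling bounds.}
Let $1\le t\le T$. By Lemma~\ref{lem:loo}, Lemma~\ref{lem:sample} applies at time $t$, and $(\xi_t^w)^\perp$ is within $C\delta^2$ of $\xi_t^\perp$. The squared norms of a bounded function in $G$ and in $G-w$ differ by $O(1/(n\bar p))=O(\delta^2)$. Hence, for all adjacent $x,w$,
\begin{equation}\label{eq:decoupled}
\av_{z\in\Gamma_{xw}}(\xi_t^\perp)_{xz}^2\le C\big(\|\xi_t^\perp\|_x^2+\delta^2\big),\qquad
\av_{y\in\Gamma(w)}\|\xi_t^\perp\|_y^2\le C\big(\|\xi_t^\perp\|^2+\delta^2\big).
\end{equation}
Together these give $\ext_w(\xi_t^\perp)\le C(\|\xi_t^\perp\|+\delta)$ for every $w$. Unlike \eqref{eq:ext}, this bound has no factor $1/\bar p$.

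\smallskip\noindent\emph{Comparison with two-level weights.}
Apply Proposition~\ref{prop:diff} to $\xi_t$ and $\xi_t-\xi_t^\perp$. Both lie in $\cR_G$, and $b=0$. By Lemma~\ref{lem:crude}, $F(\xi_t-\xi_t^\perp)=\log\varphi_i(s_t)+O(\delta)$ on $E_i$. So \eqref{eq:d1} and \eqref{eq:d3} give
\[
[\xi_{t+1}]\le\gamma[\xi_t]+C\delta,\qquad
\langle\xi_{t+1}\rangle_x\le\gamma\langle\xi_t\rangle_x+C\big(\|\xi_t^\perp\|+\delta\big).
\]
We start from $\|\xi_1^\perp\|_{\max}\le C\delta$. The first recursion yields $\|\xi_t^\perp\|\le C\delta$, and the second then yields $\max_x\|\xi_t^\perp\|_x\le C\delta$, for all $t\le T$. By \eqref{eq:pi} and \eqref{eq:decoupled}, $\pi_{xy}(|\xi_T^\perp|)\le C\delta$ on every edge. The case $b=0$ of \eqref{eq:d4} now gives \eqref{eq:goal} at $t=T$. This completes the induction.

\smallskip\noindent\emph{Conclusion.}
Each $e^{\xi_t}$ satisfies the hypothesis of Proposition~\ref{prop:formula}. So $W^{(t)}=e^{\xi_t}$ on $E$ for all $t$, and \eqref{eq:goal} gives \eqref{eq:mult}. By \eqref{eq:bench} and \eqref{eq:mult}, Lemma~\ref{lem:scalar} applies to both $(s_t)$ and $(s_t^\star)$. Hence $|s_t-s_t^\star|\le C\delta$ for all $t$. The functions $\varphi_i$ and their derivatives are $O(\bar p)$, so $|W^{(t+1)}_{xy}-w_i^{(t+1)}|\le C\bar p\,\delta$ on $E_i$.
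\end{proof}

\subsection{The limiting weights}

\begin{theorem}[Convergence and the transition at $p_0=2p_1$]\label{thm:limit}
On the event of Theorem~\ref{thm:main}, $W^{(t)}$ converges to a fixed point $W^{(\infty)}$ of the iteration, and
\[
W^{(\infty)}_{xy}=\varphi_i(s_\star)+O\big(\sqrt{\log n/n}\big)\quad\text{on }E_i,\qquad s_\star=(2q-1)_+/q^2 .
\]
Moreover, there is $C_3=C_3(\rho)$ such that:
\begin{enumerate}
\item[(i)] If $2q\le1-C_3\delta$, then $\max_{E_1}W^{(t)}\le C\bar p\,(q+\frac12)^t$ for $t\ge1$. The support of $W^{(\infty)}$ is $E_0$, and its connected components are $B_1$ and $B_2$.
\item[(ii)] If $2q\ge1+C_3\delta$, then $W^{(\infty)}$ is positive on every edge.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $T_G=\infty$, Lemma~\ref{lem:orbit}(ii) shows that $\xi_t^\perp$ and $s_t$ converge. Up to a common factor, $W^{(t)}$ equals $s_t^{\,i}e^{\xi_t^\perp}$ on $E_i$. So its transition probabilities converge, and by \eqref{eq:formula} so does $W^{(t+1)}$. By \eqref{eq:mult} the limit is $\asymp\bar p$ on $E_0$. Its weighted degrees are therefore positive, and it is a fixed point by continuity of curvature. The estimate for $W^{(\infty)}$ follows from \eqref{eq:mult} and Lemma~\ref{lem:scalar}.

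In case (i), $s_{t+1}\le2qe^{C\delta}s_t\le(q+\frac12)s_t$, and $\varphi_1(s)\le2p_1s$. Each block induces a connected graph, since otherwise the centered indicator of a component would violate (T3) with $B=B'$. In case (ii), Lemma~\ref{lem:scalar} gives $\inf_ts_t>0$.
\end{proof}

\begin{remark}
Tracking and convergence also hold when $|2q-1|<C_3\delta$. In that window we do not decide whether the limiting cross-block weights vanish.
\end{remark}

\subsection{Normalized Laplacians and eigengaps}

Let $\Deg(W)$ be the diagonal matrix of weighted degrees. Let $L(W)=I-\Deg(W)^{-1/2}W\Deg(W)^{-1/2}$, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$.

\begin{corollary}[Spectral tracking for all time]\label{cor:spectral}
On the event of Theorem~\ref{thm:main}, uniformly in $t\ge0$,
\[
\big\|L(W^{(t)})-L(K^{(t)}\circ\E A)\big\|_{\op}\le C\delta,\qquad
(\lambda_3-\lambda_2)\big(L(W^{(t)})\big)=\frac{1-qs_t^\star}{1+qs_t^\star}+O(\delta).
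\]
In particular, for every $t\ge1$ this eigengap exceeds that of $L(A)$ by at least a constant $c>0$.
\end{corollary}

\begin{proof}
The matrix $K^{(t)}\circ\E A$ has constant row sums $d_t\asymp n\bar p\,w_0^{(t)}$, and $d_t\asymp\Lambda$ for $t\ge1$. By Theorem~\ref{thm:main} and (T1), the absolute row sums of $W^{(t)}-W^{\star,(t)}$ are $O(\delta d_t)$, and hence so is its operator norm. Splitting $A-\E A$ into four blocks and using Lemma~\ref{lem:good}(i) gives $\|K^{(t)}\circ(A-\E A)\|_{\op}=O(\delta d_t)$. All weighted degrees of $W^{(t)}$ equal $d_t(1+O(\delta))$. These three facts give the first bound.

The matrix $d_t^{-1}K^{(t)}\circ\E A$ has the eigenvalues $1$ and $\frac{1-qs_t^\star}{1+qs_t^\star}+O(1/n)$ on block-constant vectors, and $O(1/n)$ on their orthogonal complement. Weyl's inequality gives the second bound. Finally, $s_0^\star=1$, while $s_t^\star\le1-\rho^2/3$ for $t\ge1$.
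\end{proof}

\section{Appendix}

We record the three standard probability estimates used above.

\paragraph{Bernstein's inequality \cite[Theorem~1.4]{Tro}.}
Let $X_k$ be independent centered symmetric $m\times m$ matrices with $\|X_k\|_{\op}\le1$, and let $v=\|\sum_k\E X_k^2\|_{\op}$. For $u>0$,
\begin{equation}\label{eq:bern}
\Pr\Big(\Big\|\sum_kX_k\Big\|_{\op}\ge u\Big)\le2m\exp\Big(-\frac{u^2}{2v+2u/3}\Big).
\end{equation}
For the centered adjacency matrix of a graph with independent edges, $v$ is at most the largest expected degree.

\paragraph{An upper tail.}
If $S$ is a sum of independent variables with values in $[0,1]$, then $\E e^S\le e^{(e-1)\E S}$. Hence
\begin{equation}\label{eq:upper}
\Pr(S\ge2\E S+u)\le e^{-u}.
\end{equation}

\paragraph{A binomial lower bound.}
If $X\sim\mathrm{Bin}(m,p)$ with $p\le1-\rho$, and $1\le u\le\frac14\sqrt{mp}$, then
\begin{equation}\label{eq:anti}
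\Pr\big(X\le mp-u\sqrt{mp}\big)\ge c\,e^{-Cu^2}.
\end{equation}
Indeed, Stirling's formula and the bound of relative entropy by $\chi^2$-divergence give
\[
\Pr(X=k)\ge c\,k^{-1/2}\exp\Big(-\frac{(k-mp)^2}{mp(1-p)}\Big)\qquad(1\le k<m).
\]
Sum this over $mp-2u\sqrt{mp}\le k\le mp-u\sqrt{mp}$.

\end{document}
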